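# How Large Must a Sub-MDP Be? Horizon-Free Local Approximation and Volume Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local approximation replaces a Markov Decision Process (MDP) whose transitions respect a metric by sub-MDPs, one around each state. Their radius is normally proportional to the effective horizon. We ask whether this is still necessary when the rewards are drawn once, independently across states, and show that volume growth decides the answer. Suppose the dynamics are known and no non-terminal state can be visited more than $g$ times in expectation. Let $v(R)$ be the largest volume of a ball of radius $R$. We combine overlapping sub-MDPs of radius $R$ into one stationary policy that loses $O(\sqrt{g\log v(R)/R})$ per step, from every state and for every discount factor. No mixing, controllability or homogeneity is needed. A learner with memory obtains this guarantee from a single earlier draw of the rewards, without knowing their distribution. The rate is optimal on $\mathbb Z^d$ for $d\ge2$. On any infinite graph of bounded degree, every accuracy admits a horizon-free radius if and only if the graph grows subexponentially.

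## 1 Introduction

Many decision problems take place in a space where one step covers a bounded distance. Prashant and Easwaran [1] exploit this by cutting out balls, solving the resulting *sub-MDPs*, and combining the overlapping solutions. They choose the radius so that discounting erases whatever lies outside. For an error of $\epsilon$ per step, this takes radius $\log_\gamma\epsilon\approx H\log(1/\epsilon)$, where $H=1/(1-\gamma)$. As the horizon grows, each sub-MDP fills the state space.

Two features of their argument point to another source of locality. They bound the size of a ball by a polynomial in its radius, and they control overlapping estimates with Hoeffding's inequality. Neither step is automatic. Bounded degree permits exponentially large balls, and in a fixed MDP the truncation errors are deterministic and may share a sign. This suggests a question:

> *If balls really are small, and the environment really has independent parts, can the radius of a sub-MDP be chosen without regard to the horizon?*

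Independence alone does not settle this. A single action can determine the entire future route, so distant rewards can change the optimal action. The rewards are also fixed in space and can be met again, so a learner's position is correlated with the rewards around it.

Two observations overcome these obstacles. **(1)** A route is described coarsely by the points where it leaves successive balls. If balls are small, this description is too short to exploit much of the randomness. **(2)** Overlapping sub-MDPs can be combined by taking their *maximum*. With suitable boundary values, the maximum satisfies a Bellman inequality except at rare states, and a local policy cannot seek those states out.

**Table 1.** Radius for a loss of $\epsilon$ per step, for small $\epsilon$. All rows but the first are proved here, under Assumptions 3 and 4. Constants may depend on the graph.

| Setting | Radius |
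|---|---|
| Arbitrary rewards, any graph [1, 2] | $O(H\log(1/\epsilon))$ |
| $\mathbb Z^d$, $d\ge2$ | $\Theta(g\epsilon^{-2}\log(g/\epsilon))$ |
| Largest spheres of size $e^{(c+o(1))R^\alpha}$, $0<\alpha<1$ | $\Theta((g/\epsilon^2)^{1/(1-\alpha)})$ |
| Any subexponential growth | independent of $H$ |
| Any exponential growth | must depend on $H$ |

### 1.1 Our Contributions

1. **One sample is enough.** A learner that starts from an earlier draw of the rewards, shrinks it slightly, and corrects it near its own path has a horizon-free guarantee (Theorem 8).
2. **Memory is unnecessary.** Given the reward distribution, overlapping sub-MDPs can be solved separately and combined into a near-optimal stationary policy (Theorem 13).
3. **Growth is the exact obstruction.** We prove matching lower bounds on lattices and a dichotomy for all infinite graphs of bounded degree (Theorem 16).

## 2 Related Works

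Truncation at the effective horizon underlies sparse sampling [2] and the sub-MDPs of [1]. We take the setting from [1] but use none of its results. Solving regions of an MDP with prescribed boundary values goes back to Dean and Lin [3] and Parr [4]. There the regions are coordinated for the instance at hand. Our boundary values are fixed before the rewards are drawn.

The closest positive result we know is that of Ma and Karaman [5]. For a drifting vehicle in a homogeneous field of i.i.d. light-tailed rewards, they show that a sensing range logarithmic in the mission length suffices. We allow arbitrary graphs, stochastic and irreversible dynamics, cycles, and a different reward law at each state. On the negative side, Addario-Berry and Maillard [6] prove that efficient search can stay a constant below the optimum on a binary tree with independent, inhomogeneous rewards. Our lower bound uses their mechanism of early branching and late randomness.

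Games and MDPs on lattices with random payoffs are studied in [7, 8]. Merlis, Baudry and Perchet [9] compare agents with and without lookahead when rewards are independent across time steps. Gamarnik, Goldberg and Weber [10] derive local algorithms for random decision networks from correlation decay, which we do not assume.

Several of our tools have established origins. Algorithm 1 combines replanning on a corrected map [11], posterior sampling [12], and the single-sample viewpoint on prophet inequalities [13]. Lemma 5 is an elementary relative of Maurey's convex property $(\tau)$ [14]. Lemma 6 uses a forward–backward decomposition in the spirit of Lyons and Zheng [15]. Counting coarse routes is standard in percolation [16], and the first part of Lemma 7 is a standard selection-bias bound (cf. [17]). Maximizing over subsolutions is the idea behind Perron's method and generalized policy improvement [18].

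## 3 Problem Formalization and Preliminaries

### 3.1 Notation

Let $G$ be a connected undirected graph on a finite or countable state space $\mathcal S$, with graph distance $\mathcal D$. As in [1], there are $A$ actions, every transition covers distance at most one, and at most $A$ states lie within distance one of any state. Write $B(s,R)=\{s':\mathcal D(s,s')<R\}$ and

$$
v(R)=\max_s|\{s':\mathcal D(s,s')\le R\}|,\qquad w(R)=\max_s|\{s':\mathcal D(s,s')=R\}|.
$$

Both $v$ and $w$ are submultiplicative. We consider integers $R\ge1$ with $w(R)\ge1$, since otherwise every ball is the whole MDP. Thus $v(R)\ge R+1$.

A reward table $m$ has one row $m_s\in[0,1]^A$ for each state. Its optimal discounted value is $V_m^*$, and the value of a policy $\pi$ is $V_m^\pi$. The trajectory is $(X_t,a_t)_{t\ge0}$. Let $\tau$ be independent of everything else, with $\mathbb P(\tau>t)=\gamma^t$. Then $\mathbb E\tau=H$, and an expected discounted sum equals the expected undiscounted sum over $t<\tau$. Logarithms are natural, $\gamma^\infty=0$, and ties are broken in a fixed order.

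### 3.2 Problem Formalization

The true reward table $r$ is drawn once, before time zero. An *instance* consists of the transition kernel $P$, the discount factor and the law of $r$.

**Definition 1 (Locality).** An *$R$-local learner* knows the instance. It chooses $a_t$ using its trajectory, auxiliary randomness independent of $r$, and the rewards in $\bigcup_{t'\le t}B(X_{t'},R)$. An *$R$-local rule* is a stationary deterministic policy whose action at $s$ depends on $r$ only through the rewards in $B(s,R)$.

Let $J(s_0)$ be a learner's expected discounted return from $s_0$, averaged also over $r$. Its *loss* is

$$
\sup_{s_0}\ \frac{\mathbb EV_r^*(s_0)-J(s_0)}{H}.
$$

The benchmark sees every reward in advance. Loss is measured per step, so our $\epsilon$ corresponds to an error of $\epsilon H$ in the units of [1].

**Problem 2.** Fix $G$ and $g\ge1$. Let $\mathcal L(R)$ be the supremum, over instances satisfying Assumptions 3 and 4, of the infimum loss of $R$-local learners. Define $\mathcal L_{\rm st}(R)\ge\mathcal L(R)$ in the same way for $R$-local rules. When do these quantities tend to zero, and how fast?

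The supremum includes all discount factors, so every bound on these quantities is horizon-free.

### 3.3 Setting Formalization

**Assumption 3 (Independence).** The rows $r_s$ are independent. Their laws are arbitrary and may differ.

A state is *terminal* if every action keeps it in place and its reward row is non-random.

**Assumption 4 (Revisits).** For every non-terminal $s$ and every policy started at $s$,

$$
\mathbb E\sum_{t\ge0}\gamma^t\mathbf 1\{X_t=s\}\le g.
$$

This always holds with $g=H$, and our bounds are useful when $g\ll H$. If the only cycles are terminal loops, then $g=1$. On $\mathbb Z^d$, suppose every action has mean displacement at least $b>0$ along the first axis. Azuma's inequality bounds the return probability at time $t$ by $e^{-b^2t/2}$, so $g=1+2/b^2$ works for every horizon. Remark 17 shows that neither assumption can be dropped.

## 4 Local Correction of Value Functions

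Fix $\lambda\in(0,1]$ and put

$$
\theta=\lambda/g,\qquad \beta=\lambda/(2g).
$$

We first show that replacing a slightly shrunken sample of the rewards by the true rewards rarely lowers a value by much.

**Lemma 5.** *Let $\phi:[0,1]^A\to\mathbb R$ be convex and nondecreasing, with $\sup\phi-\inf\phi\le g$. For any random $\xi\in[0,1]^A$,*

$$
\mathbb Ee^{\theta\phi((1-\lambda)\xi)}\cdot\mathbb Ee^{-\theta\phi(\xi)}\le1.
$$

*Proof.* Subtract a constant so that $\phi(0)=0$, and let $Y=\phi(\xi)/g\in[0,1]$. Convexity gives $\phi((1-\lambda)\xi)\le(1-\lambda)gY$. For every real $t$ we have $\mathbb Ee^{tY}\le\exp((e^t-1)\mathbb EY)$. The product is therefore at most

$$
\exp\big((e^{\lambda-\lambda^2}+e^{-\lambda}-2)\,\mathbb EY\big).
$$

Put $u=\lambda-\lambda^2/2$. Then $e^{-\lambda}\le1-u$ and $\log(1+u)\ge u-u^2/2\ge\lambda-\lambda^2$. Hence $e^{\lambda-\lambda^2}+e^{-\lambda}\le2$. ∎

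Call a bounded measurable function of the reward table *admissible* if it is nondecreasing and, in each non-terminal row separately, convex with oscillation at most $g$. The function $m\mapsto V_m^*(x)$ is admissible. Indeed, it is a supremum of linear functions whose coefficients are discounted visit counts, and these sum to at most $g$ in each non-terminal row.

Let $r'$ be an independent copy of $r$. For $U\subseteq\mathcal S$, let $m^U$ be the table equal to $r$ on $U$ and to $(1-\lambda)r'$ elsewhere.

**Lemma 6 (Successive Corrections).** *Let $\emptyset=U_{-1}\subseteq U_0\subseteq\dots\subseteq U_K$ be fixed finite sets, and let $f_0,\dots,f_K$ be fixed admissible functions. Then*

$$
\mathbb E\exp\Big(\beta\sum_{k=0}^K\big[f_k(m^{U_{k-1}})-f_k(m^{U_k})\big]\Big)\le1.
$$

*In particular, if an admissible $f$ depends on finitely many rows, then*

$$
\mathbb Ee^{\beta f((1-\lambda)r)}\cdot\mathbb Ee^{-\beta f(r)}\le1.\tag{1}
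$$

*Proof.* Telescope each term so that states are added one at a time, repeating the functions as necessary. After relabelling, the sum is $\sum_{i=1}^n[f_i(m_{i-1})-f_i(m_i)]$, where $m_i=m^{\{y_1,\dots,y_i\}}$ and the $y_i$ are distinct.

Let $c_i=\theta^{-1}\log\mathbb E_{r'_{y_i}}e^{\theta f_i(m_{i-1})}$, where only the row $r'_{y_i}$ is integrated out. Thus $c_i$ is a function of the rows outside $y_i$, on which $m_{i-1}$ and $m_i$ agree. Put

$$
\alpha_i=f_i(m_{i-1})-c_i,\qquad \alpha_i'=c_i-f_i(m_i).
$$

The integral of $e^{\theta\alpha_i}$ over $r'_{y_i}$ is one, and $\alpha_j$ does not involve $r'_{y_i}$ for $j>i$. Integrating in the order $r'_{y_1},\dots,r'_{y_n}$ gives $\mathbb Ee^{\theta\sum_i\alpha_i}=1$.

The integral of $e^{\theta\alpha_i'}$ over $r_{y_i}$ is at most one. This follows from Lemma 5, or from monotonicity if $y_i$ is terminal. Moreover, $\alpha_j'$ does not involve $r_{y_i}$ for $j<i$. Integrating in the order $r_{y_n},\dots,r_{y_1}$ gives $\mathbb Ee^{\theta\sum_i\alpha_i'}\le1$.

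Since $\beta=\theta/2$, Cauchy–Schwarz proves the first claim. For (1), take $K=0$, let $U_0$ contain all relevant rows, and use the independence of $r$ and $r'$. ∎

The bound does not depend on how many states are corrected. It does require the sets to be fixed in advance, so we must pay for choosing them along a trajectory.

Define *checkpoints* by $t_0=0$, $x_0=s_0$ and

$$
t_{k+1}=\inf\{t>t_k:X_t\notin B(x_k,R)\},\qquad x_{k+1}=X_{t_{k+1}}.
$$

Let $K=\max\{k:t_k<\tau\}$, and call $\hat\sigma=(x_0,\dots,x_K)$ the *skeleton*. Consecutive checkpoints are at distance exactly $R$. Hence $t_k\ge kR$, and

$$
\mathbb EK\le\sum_{k\ge1}\gamma^{kR}\le\frac1{e^{R/H}-1}\le\frac HR.\tag{2}
$$

**Lemma 7 (Cost of Selection).** *Let $Z(\sigma)$ be countably many random variables with $\mathbb Ee^{Z(\sigma)}\le1$. Let $q(\sigma)>0$ be fixed weights with sum at most one. For any random index $\hat\sigma$,*

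$$
\mathbb EZ(\hat\sigma)\le\mathbb E\log(1/q(\hat\sigma)).
$$

*If $\hat\sigma$ is the skeleton of a trajectory from $s_0$, then $\mathbb EZ(\hat\sigma)\le (H/R)(2+\log w(R))$.*

*Proof.* We have $Z(\hat\sigma)+\log q(\hat\sigma)\le\log\sum_\sigma q(\sigma)e^{Z(\sigma)}$. By Jensen's inequality, the right side has expectation at most zero.

There are at most $w(R)^K$ skeletons with $K$ steps. With $u=R/H$, we may therefore take $q(\sigma)=(1-e^{-u})(e^{-u}/w(R))^K$. Using $-\log(1-e^{-u})\le1/(e^u-1)$ and (2), we get

$$
\mathbb E\log\frac1{q(\hat\sigma)}\le\frac{1+u+\log w(R)}{e^u-1}\le\frac{2+\log w(R)}u.
$$

The last step uses $e^u-1\ge u+u^2/2$. ∎

> **Algorithm 1 (Local Replanning).** *Input:* $P,\gamma,R,\lambda$ and one independent sample $r'$.
>
> Start with $U_{-1}=\emptyset$. At each checkpoint $x_k$:
> 1. Read the true rewards in $B(x_k,R)$, and set $U_k=U_{k-1}\cup B(x_k,R)$.
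> 2. Until the next checkpoint, follow a stationary optimal policy for the table $m^{U_k}$.

**Theorem 8.** *Algorithm 1 is $R$-local, and from every $s_0$ its return satisfies*

$$
J(s_0)\ge(1-\lambda)\,\mathbb EV_r^*(s_0)-\frac{H}{\beta R}\,(2+\log w(R)).
$$

*Consequently, $\mathcal L(R)\le\sqrt{8g(2+\log w(R))/R}$.*

*Proof.* Write $V_k=V^*_{m^{U_k}}$, and let $k(t)$ index the last checkpoint reached by time $t$. The state $X_t$ lies in $U_{k(t)}$, where the table is correct. By the Bellman equation, conditionally on $(r,r')$, the process

$$
\sum_{t'<t}\gamma^{t'}r(X_{t'},a_{t'})+\gamma^tV_{k(t)}(X_t)+\sum_{k=1}^{k(t)}\gamma^{t_k}\big[V_{k-1}(x_k)-V_k(x_k)\big]
$$

is a bounded martingale with initial value $V_0(s_0)$. Let $t\to\infty$, take expectations, and add and subtract $V_{-1}(s_0)$. This gives

$$
J(s_0)=\mathbb EV_{-1}(s_0)-\mathbb E\sum_{k=0}^K\big[V_{k-1}(x_k)-V_k(x_k)\big].
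$$

The first term equals $(1-\lambda)\mathbb EV_r^*(s_0)$.

Each fixed skeleton $\sigma$ determines the sets $U_k$ and the functions $f_k(m)=V_m^*(x_k)$. Let $Z(\sigma)$ be $\beta$ times the corresponding sum, defined whether or not the learner follows $\sigma$. Lemma 6 gives $\mathbb Ee^{Z(\sigma)}\le1$, and Lemma 7 proves the first claim.

For the second claim, take $\lambda=\sqrt{2g(2+\log w(R))/R}$ and use $V_r^*\le H$. If this $\lambda$ exceeds one, the claim is trivial. ∎

## 5 The Maximum-of-Sub-MDPs Algorithm

Algorithm 1 reads rewards locally, but it remembers its past and replans globally. We now remove both features. After a calibration that does not involve the realized rewards, every sub-MDP is solved once and on its own.

### 5.1 The Boundary Condition

**Definition 9 (Sub-MDP with Boundary Values).** For a bounded $\Phi:\mathcal S\to\mathbb R$ and a center $y$, let $T$ be the first time the trajectory is outside $B(y,R)$. Define

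$$
F_y(x;m)=\sup_\pi\mathbb E^\pi_x\Big[\sum_{t<T}\gamma^tm(X_t,a_t)+\gamma^T\Phi(X_T)\Big].
$$

This is the sub-MDP of [1], with its boundary self-loops replaced by exit payments. Outside the ball, $F_y=\Phi$. As a function of $m$, it is admissible for the same reason as $V_m^*$, and it depends only on the rows in $B(y,R)$.

Put $L=5\log v(R)$. We choose $\Phi$ to solve

$$
\Phi(y)=-\frac1\beta\log\mathbb Ee^{-\beta F_y(y;r)}-\frac L\beta\qquad(y\in\mathcal S).\tag{3}
$$

Starting from the center, $T\ge R$. The right side of (3) is therefore a $\gamma^R$-contraction of $\Phi$ in the supremum norm, and (3) has a unique bounded solution. This solution is deterministic.

Define two *defects*, which measure how far a sub-MDP falls below or rises above its calibration:

$$
D_y=\big(\Phi(y)-F_y(y;r)\big)_+,\qquad
D_y'=\Big(F_y(y;(1-\lambda)r)-\Phi(y)-\frac{2L}\beta\Big)_+.
$$

**Lemma 10.** *Both defects vanish at terminal states, and both have expectation at most $e^{-L}/\beta$.*

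*Proof.* At a terminal state, $F_y(y;r)$ is non-random, so $\Phi(y)=F_y(y;r)-L/\beta$ and both defects vanish. In general, (3) says that $e^{\beta\Phi(y)}\mathbb Ee^{-\beta F_y(y;r)}=e^{-L}$. Since $z_+\le e^z$, we obtain $\beta\mathbb ED_y\le e^{-L}$. Similarly, by (1),

$$
\beta\,\mathbb ED_y'\le e^{-L}\,\mathbb Ee^{-\beta F_y(y;r)}\,\mathbb Ee^{\beta F_y(y;(1-\lambda)r)}\le e^{-L}.\qquad∎
$$

A policy that sees all rewards could steer toward rare defects. A local learner cannot.

**Lemma 11.** *The trajectory of any $2R$-local learner satisfies*

$$
\mathbb E\sum_{t<\tau}D_{X_t}\le g\,v(3R)\,H\,e^{-L}/\beta,
$$

*and the same holds for $D'$. If $g\le R$, this bound is at most $H/(\beta R)$.*

*Proof.* Fix a non-terminal $y$. Let $E_y$ be the event that the trajectory is in $B(y,3R)$ at some time before $\tau$. Before its first entry into that ball, the learner has read no reward in $B(y,R)$. Assumption 3 therefore makes $E_y$ independent of $D_y$.

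Let $N_y$ count the visits to $y$ before $\tau$. Applying Assumption 4 at the first visit gives $\mathbb E[N_y\mid r]\le g\,\mathbb P(E_y\mid r)$. Hence

$$
\mathbb E[N_yD_y]\le g\,\mathbb E[D_y\mathbf 1_{E_y}]\le g\,\mathbb P(E_y)\,e^{-L}/\beta.
$$

At most $\tau v(3R)$ of the events $E_y$ occur, so summing over $y$ proves the bound. The argument for $D'$ is identical. Finally, $v(3R)\le v(R)^3$ and $g\le R\le v(R)$ give $g\,v(3R)e^{-L}\le1/R$. ∎

### 5.2 The Overlap Condition

> **Algorithm 2 (Maximum of Sub-MDPs).** *Input:* $P,\gamma,R$ and the solution $\Phi$ of (3).
>
> 1. For every center $y$, solve the sub-MDP $F_y(\cdot\,;r)$.
> 2. At each state $x$, choose a center $y\in B(x,R)$ that maximizes $F_y(x;r)$. Let $\pi(x)$ be the optimal action of that sub-MDP at $x$.

The policy $\pi$ is a $2R$-local rule. We compare it with all local learners and then use Theorem 8 to reach the optimum.

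**Lemma 12.** *Suppose $g\le R$, and let $J(s_0)$ be the return of any $R$-local learner. Then*

$$
\mathbb EV_r^\pi(s_0)\ge(1-\lambda)J(s_0)-\frac{(2L+2)H}{\beta R}.
$$

*Proof.* Let $W(x)=\max_{y\in B(x,R)}F_y(x;r)$. For all states $y$ and $x'$,

$$
F_y(x';r)\le W(x')+D_{x'}.
$$

If $x'\in B(y,R)$, this follows from the definition of $W$. Otherwise $F_y(x';r)=\Phi(x')\le F_{x'}(x';r)+D_{x'}\le W(x')+D_{x'}$.

The Bellman equation of the sub-MDP selected at $x$ now gives

$$
W(x)\le r(x,\pi(x))+\gamma\sum_{x'}P(x'\mid x,\pi(x))\,\big(W(x')+D_{x'}\big).
$$

Since $W$ is bounded, we may iterate this inequality. Using $W(s_0)\ge F_{s_0}(s_0;r)$ and Lemma 11, we obtain

$$
\mathbb EV_r^\pi(s_0)\ge\mathbb EF_{s_0}(s_0;r)-\frac H{\beta R}.\tag{4}
$$

Now consider the other learner and its checkpoints. Conditionally on $r$ and the past, its behavior between $t_k$ and $t_{k+1}$ is a policy in the sub-MDP centered at $x_k$. Therefore

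$$
\mathbb E\Big[\sum_{t_k\le t<t_{k+1}}\gamma^t(1-\lambda)r(X_t,a_t)+\gamma^{t_{k+1}}\Phi(x_{k+1})\Big]
\le\mathbb E\big[\gamma^{t_k}F_{x_k}(x_k;(1-\lambda)r)\big].
$$

For $k=0$, bound the sub-MDP value on the right by $F_{s_0}(s_0;r)$. For $k\ge1$, bound it by $\Phi(x_k)+2L/\beta+D'_{x_k}$. Sum over $k$. The series converge absolutely and the terms in $\Phi$ cancel, leaving

$$
(1-\lambda)J(s_0)\le\mathbb EF_{s_0}(s_0;r)+\frac{2L}\beta\,\mathbb EK+\mathbb E\sum_{t<\tau}D'_{X_t}.
$$

Apply (2) and Lemma 11, and combine the result with (4). ∎

**Theorem 13.** *On every graph, Algorithm 2 with a suitable $\lambda$ gives*

$$
\mathcal L_{\rm st}(2R)\le17\sqrt{\frac{g\log v(R)}R}.
$$

*Proof.* Take $\lambda=\sqrt{17g\log v(R)/R}$. We may assume $\lambda\le1$, which implies $g\le R$. Apply Lemma 12 to Algorithm 1, and use Theorem 8 with $w(R)\le v(R)$:

$$
\mathbb EV_r^\pi(s_0)\ge(1-\lambda)^2\,\mathbb EV_r^*(s_0)-\frac H{\beta R}\big(4+11\log v(R)\big).
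$$

Since $v(R)\ge2$, we have $4\le6\log v(R)$. The loss is thus at most $2\lambda+34g\log v(R)/(\lambda R)=4\lambda$, and $4\sqrt{17}<17$. ∎

### 5.3 Sample-Complexity Analysis

Suppose that non-terminal rewards can only be measured with noise. Given $r$, queries to $(s,a)$ return independent samples in $[0,1]$ with mean $r(s,a)$, from a law determined by $(s,a,r_s)$. Let $\hat r$ average $n$ samples for each such pair and agree with $r$ at terminal states. The rows of $\hat r$ are independent. Either algorithm can therefore be run on $\hat r$, using an independent copy of $\hat r$ or its law.

**Corollary 14.** *Running on $\hat r$ adds at most $\sqrt{g\log(2A^2)/n}$ to the loss bounds of Theorems 8 and 13.*

*Proof.* Convexity gives $\mathbb EV^*_{\hat r}\ge\mathbb EV^*_r$. It remains to bound $\mathbb E\sum_zN_z(\hat r-r)(z)$, where $N_z$ counts visits to the non-terminal pair $z$ before $\tau$.

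For a fixed finite state-action path and $\kappa>0$, put

$$
Z=\kappa\sum_zN_z(\hat r-r)(z)-\frac{\kappa^2}{8n}\sum_zN_z^2.
$$

Hoeffding's lemma gives $\mathbb Ee^Z\le1$. There are at most $A^{2j}$ paths of length $j\ge1$ from $s_0$, so Lemma 7 applies with weights $(2A^2)^{-j}$. Counting pairs of visits by the earlier visit, Assumption 4 gives $\mathbb E\sum_zN_z^2\le2gH$. Hence

$$
\mathbb E\sum_zN_z(\hat r-r)(z)\le\frac{H\log(2A^2)}\kappa+\frac{\kappa gH}{4n}.
$$

Optimizing over $\kappa$ completes the proof. ∎

Thus $n=\lceil g\epsilon^{-2}\log(2A^2)\rceil$ samples per pair suffice for an additional loss of $\epsilon$. By (2), Algorithm 1 makes at most $(1+H/R)\,v(R)\,An$ queries to the new rewards in expectation. On $\mathbb Z^d$, for fixed $g$ and $\epsilon$, this is linear in $H$. A single ball of radius $H$ already has order $H^d$ states.

## 6 Sharp Bounds on the Radius

A *lane* around $s_0$ is a path $(y_R,\dots,y_{3R})$ with $\mathcal D(s_0,y_j)=j$ for all $j$. Let $\ell(R)$ be the largest number of pairwise disjoint lanes around one state.

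**Lemma 15.** *There is a universal $c>0$ such that, whenever $\ell(R)\ge2$,*

$$
\mathcal L(R)\ge c\min\Big\{1,\sqrt{\frac{g\log\ell(R)}R}\Big\}.
$$

*Proof.* We may assume $g\le R$, because the instance for $g=R$ is also allowed for larger $g$. Write $\ell=\ell(R)$, and set $H=8R$ and $n=\lceil R/g\rceil$.

*The instance.* Choose a shortest path from $s_0$ to the start of each lane. During the first $R$ steps, the actions move deterministically outward along these paths and can select any lane. On a lane, every action advances one step, except at $y_{2R},\dots,y_{2R+n-1}$. At each of these $n$ states the process advances with probability $1/g$ and otherwise stays. Each of them has an independent fair bit as its reward, the same for all actions. All other rewards are zero. The lane ends and all unused states are terminal. Assumptions 3 and 4 hold.

*The learner.* Let $\mu_j$, for $0\le j<n$, be the expected discounted number of visits to $y_{2R+j}$ on the chosen lane. It is the same for every lane. This state is reached at a time with mean $2R+jg\le3R$, so Jensen's inequality gives

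$$
\mu_j\ge\frac{\gamma^{3R}}{1/H+1/g}\ge\frac58\cdot\frac{8g}9>\frac g2.
$$

An $R$-local learner commits to a lane by time $R-1$, before it has seen any random reward. Its return is $\frac12\sum_j\mu_j$.

*The benchmark.* Let $\Sigma_i$ be the number of ones minus the number of zeros on lane $i$. The benchmark can choose a lane that maximizes $\Sigma_i$. By exchangeability of the $n$ positions, each bit on that lane has mean $\frac12+\mathbb E\max_i\Sigma_i/(2n)$. Since $\sum_j\mu_j\ge R/2$, the loss is at least $\mathbb E\max_i\Sigma_i/(32n)$.

By the Paley–Zygmund inequality, a sum of $b$ fair signs is at least $\sqrt b/2$ with probability at least $3/32>1/11$. For $1\le k\le n$, split the $n$ signs into $k$ blocks of size at least $n/(2k)$. This gives

$$
\mathbb P\big(\Sigma_i\ge\sqrt{nk/8}\big)\ge11^{-k}.
$$

Take $k=\min\{n,\max\{1,\lfloor\log_{11}(\ell-1)\rfloor\}\}$. Then $\Sigma'=\max_{i\ge2}\Sigma_i$ is at least $\sqrt{nk/8}$ with probability at least $1/11$. Since $\Sigma_1$ is centered and independent of $\Sigma'$,

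$$
\mathbb E\max_i\Sigma_i\ge\mathbb E\max\{0,\Sigma'\}\ge\tfrac1{11}\sqrt{nk/8}.
$$

The loss is therefore at least a constant times $\sqrt{k/n}$. Finally, $k$ is at least a constant times $\min\{n,\log\ell\}$, and $n\le2R/g$. ∎

**Theorem 16 (Main Result).** *Let $G$ be an infinite connected graph of bounded degree, with growth rate $h=\lim_R\log v(R)/R$. For every $g\ge1$,*

$$
c\min\{1,\sqrt{gh}\}\le\lim_{R\to\infty}\mathcal L(R)\le\lim_{R\to\infty}\mathcal L_{\rm st}(R)\le\min\{1,17\sqrt{gh}\}.
$$

*In particular, every accuracy admits a horizon-free radius if and only if $h=0$. On $\mathbb Z^d$, for fixed $d\ge2$ and all $R\ge2$, both $\mathcal L(R)$ and $\mathcal L_{\rm st}(R)$ are*

$$
\Theta\Big(\min\Big\{1,\sqrt{\frac{g\log R}R}\Big\}\Big).
$$

*Proof.* Both losses are nonincreasing in $R$, so their limits exist. By submultiplicativity, $\log v(R)/R$ and $\log w(R)/R$ converge. The two limits agree because $1\le w(R)\le v(R)\le\sum_{j\le R}w(j)$. Theorem 13 gives the upper bound.

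For the lower bound, take a breadth-first tree from a state that has $w(3R)$ states at distance $3R$. A vertex at depth $R$ has at most $w(2R)$ descendants at depth $3R$, and different vertices at depth $R$ have disjoint subtrees. Therefore

$$
\ell(R)\ge w(3R)/w(2R).\tag{5}
$$

It follows that $\liminf_R\log\ell(R)/R\ge h$. Lemma 15 applies if $h>0$, and the bound is trivial if $h=0$.

On $\mathbb Z^d$, extend each point at distance $R$ from the origin by increasing the absolute value of its first nonzero coordinate. These lanes are disjoint, so $\ell(R)=w(R)\ge4R$. Also $v(R)\le(2R+1)^d$. Lemma 15 and Theorem 13, applied with radius $\lfloor R/2\rfloor$, now match. ∎

If $\log w(R)\sim c_0R^\alpha$ with $c_0>0$ and $0<\alpha<1$, then (5) shows that $\log\ell(R)$ and $\log v(R)$ both have order $R^\alpha$. This gives the remaining row of Table 1.

**Remark 17 (The Hypotheses Are Needed).** On $\mathbb Z$, the two-lane instance with $H=8R$ has loss bounded below by a constant, for every $R\ge2$, after any one of the following changes.

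- *Unbounded revisits.* Take $g=R$.
- *Dependent rewards.* Take $g=1$, and let all the rewarded states of a lane share one fair bit.
- *Unknown dynamics.* Take $g=1$, and let a fair bit, visible only locally, decide whether $y_{2R}$ absorbs with reward zero or leads on through $R-1$ states of reward one.
- *No information about the reward law.* Take $g=1$, and set all the bits to one on an undisclosed lane and to zero on the other.

The last case explains why self-loop boundaries, which carry no information about the exterior, cannot give a horizon-free radius.

## 7 Conclusion

With independent rewards, known dynamics and bounded revisits, the radius of a sub-MDP is governed by volume growth. A radius independent of the horizon exists at every accuracy exactly when growth is subexponential. On $\mathbb Z^d$ with $d\ge2$, it is $\Theta(g\epsilon^{-2}\log(g/\epsilon))$. It is attained both by local replanning from one sample and by a stationary policy that follows the best of its overlapping sub-MDPs. The stationary policy uses the reward law to calibrate its boundary values. Whether one sample also suffices for that calibration remains open.
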